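# Divergence Measures Estimation from Symmetric One-Pass Summaries and the Memory Needed for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear wavelet estimator reduces a sample to a list of empirical means. We ask how much any other such reduction can gain in the estimation of a $\phi$-divergence. We allow every deterministic, permutation-invariant summary computable in one pass with $B$ bits. The densities are bounded above and below and lie in a ball of $\mathcal B^t_{\infty,\infty}([0,1]^d)$. The integrand is smooth with non-vanishing pure second derivatives, which covers the Rényi, Tsallis and Kullback–Leibler measures. For $t>d/4$, samples of size $n$, and $B$ at least a power of $n$, the minimax risk has exact order $n^{-1/2}+(B/\log n)^{-2t/d}$. A centred normal limit at rate $\sqrt n$ is attainable at every density if and only if $B/(n^{d/(4t)}\log n)\to\infty$. In dimension one, $n^{1/4}$ empirical means of fixed functions, kept to polynomial precision, therefore suffice exactly when $t>1$. The main tool is a general bound for bounded scores: outside $O(B\log n)$ directions, the Fisher information of such a summary grows only logarithmically with $n$.

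## 1. Introduction

### 1.1. General introduction

Let $f$ and $g$ be probability density functions (*pdf*'s) on $D=[0,1]^d$. We study functionals
$$J(f,g)=\int_D\phi(f(x),g(x))\,dx .$$
The main examples are the following.

(1) The $L_2^2$-divergence, for which $\phi(u,v)=(u-v)^2$.

(2) The Rényi and Tsallis families, $\log I_\alpha/(\alpha-1)$ and $(I_\alpha-1)/(\alpha-1)$, where $I_\alpha=\int f^\alpha g^{1-\alpha}$, $\alpha>0$ and $\alpha\ne1$.

(3) The Kullback–Leibler measure, for which $\phi(u,v)=u\log(u/v)$.

Ba, Lo and Ba [3] estimate $J$ in dimension one by plugging in linear wavelet estimators of resolution $2^{j_n}\sim n^{1/4}$. A sample thus enters only through about $n^{1/4}$ empirical means. They state asymptotic normality for Besov smoothness $t>1/2$. Their argument evaluates $\sqrt n\,2^{-j_nt}$ as $n^{(1-2t)/8}$, whereas its order is $n^{(2-t)/4}$, so the range of validity has to be reconsidered.

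One might hope to reach $t>1/2$, or to go further, by averaging better functions, by correcting the bias, or by keeping a nonlinear summary of the same size. We prove that no deterministic symmetric one-pass summary of that size gives a centred normal limit at all densities of the class when $t\le1$. For $t>1$ the wavelet plug-in estimator does. More generally, for $t>d/4$ we find the exact order of the smallest summary that permits such a limit.

### 1.2. Statistical estimation

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from $f$ and $g$.

**Definition.** A *summary of size $B\ge1$* is a sequence of measurable maps $S_k$ on $D^k$, $1\le k\le n$, such that:

- each $S_k$ is symmetric and takes at most $2^B$ values;
- $S_{k+1}(x_1,\dots,x_{k+1})$ is a function of $S_k(x_1,\dots,x_k)$ and $x_{k+1}$.

The maps are non-random. They may depend on $n$, on $\phi$ and on the class of densities. We shall use the following consequence of the definition:

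> **(S)** The value of $S_n$ does not change when any $k$ of its arguments are replaced by $k$ others having the same value of $S_k$.

Histograms, sums in a finite group, and lists of the rounded observations with the smallest values of a fixed hash function are summaries. So is every symmetric statistic $V$ computed by a deterministic one-pass algorithm with $2^B$ memory states. Indeed, let $S_k$ be the function $V(x_1,\dots,x_k,\cdot)$, which is determined by the state after $k$ steps.

Real-valued empirical means are covered as follows. Call an estimator *stable in $k$ means* if it depends on the $X_i$ only through the empirical means of $k$ non-random functions, and if the suprema of these functions and the Lipschitz constant in the means are bounded by a fixed power of $n$. Rounding the functions to multiples of a sufficiently small power of $n$ changes the estimator by at most $1/n$. The rounded sums form a summary of size $O(k\log n)$.

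We consider two problems.

**(A)** The density $g$ is fixed. An estimator is any function of $S_n$ and of an auxiliary variable which is independent of the $X_i$ and whose law does not depend on $f$. It may therefore use $g$ itself, the whole second sample, or a final randomization.

**(B)** Both densities are unknown. An estimator is any function of two summaries, of sizes $B$ and $B'$, one for each sample.

Without a restriction on size, the smoothness threshold for root-$n$ estimation of smooth integral functionals is $d/4$. See Bickel and Ritov [6], Birgé and Massart [7] and Laurent [17]. Two-sample functionals are studied by Krishnamurthy et al. [16] and by Berrett and Samworth [5].

Statistics with a property like (S) go back to Freedman [12], and Feldman et al. [11] relate symmetric streaming algorithms to mergeable ones. Alon, Matias and Szegedy [1] show that deterministic approximation of frequency moments needs large memory. Li, Nguyen and Woodruff [18] reduce algorithms for streams with deletions to linear sketches. These streaming results require correctness on worst-case inputs, and so do not give lower bounds for independent observations.

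For independent observations, memory and communication lower bounds are proved in [2, 8, 10, 14]. They hold for randomized procedures too. No bound of that kind can yield ours, because our bound is false when the summary is chosen at random (Section 5).

The closest relative of our main tool is the inequality of Barnes, Han and Özgür [4]. It bounds the trace of the Fisher information of any $B$-bit statistic by a multiple of $B$ times the sub-Gaussian variance of the score. For $n$ observations this is of order at least $nB$. We show that, for a summary, the factor $n$ can be replaced by $\log^2n$ once $O(B\log n)$ directions are removed. To our knowledge this result and the ensuing lower bounds are new. The matching upper bound uses classical bias reduction by Taylor series and U-statistics, in the spirit of [7, 22].

Section 2 contains the results, Section 3 the particular cases and Section 4 the proofs. Section 5 explains why two restrictions in our model are needed.

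### 1.3. Wavelet estimation of *pdf*'s

Fix $t>0$ and put $s=t/d$. We use a boundary-corrected orthonormal wavelet basis of $L_2(D)$ of regularity greater than $\max(t,1)$; see [9] and [13, Section 4.3]. Its scaling functions are $\varphi_{j,k}$ and its wavelets, which have integral zero, are $\psi_{j,k}$, $j\ge j_0$. At level $j$ these functions are $O(2^{jd/2})$ and their supports have bounded overlap. We write $K\asymp2^{jd}$ for the number of wavelets at level $j$.

The orthogonal projection $P_j$ has kernel $\mathcal K_j(x,y)=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(y)$, and
$$|\mathcal K_j|\le CK,\qquad \int|\mathcal K_j(x,y)|\,dy\le C,\qquad \|h-P_jh\|_\infty\le CK^{-s}\|h\|_{\mathcal B^t_{\infty,\infty}}. \tag{1.1}$$

**Assumption 1.** For some $0<\kappa_1<1<\kappa_2$ and $M>0$, both densities belong to
$$\mathcal F=\Big\{f:\ \int f=1,\ \ \kappa_1\le f\le\kappa_2,\ \ |\langle f,\psi_{j,k}\rangle|\le M2^{-j(t+d/2)}\text{ for all }j,k\Big\}.$$

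This class is bounded in $\mathcal B^t_{\infty,\infty}(D)$ and compact for the supremum norm. Topological terms refer to that norm.

**Assumption 2.** The function $\phi$ is $C^\infty$ on $(0,\infty)^2$. Neither $\partial_1^2\phi$ nor $\partial_2^2\phi$ vanishes on $[\kappa_1,\kappa_2]^2$.

After multiplication by a cutoff equal to one near this square, we may suppose $\phi\in C_c^\infty(\mathbb R^2)$. Put
$$h_1=\partial_1\phi(f,g),\quad h_2=\partial_2\phi(f,g),\quad \sigma_1^2=\operatorname{Var}h_1(X_1),\quad\sigma_2^2=\operatorname{Var}h_2(Y_1).$$
Composition with a smooth function preserves bounded sets of $\mathcal B^t_{\infty,\infty}$ [21, Chapter 5]. Hence $h_1$ and $h_2$ are uniformly bounded in that space.

The linear wavelet estimators are $f_n(x)=n^{-1}\sum_i\mathcal K_j(x,X_i)$ and $g_m(x)=m^{-1}\sum_i\mathcal K_j(x,Y_i)$. Fix an integer $r\ge1$. Define a linear map $\mathcal U_x$ on polynomials in $(u,v)$ of degree at most $r$ by
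$$\mathcal U_x[u^pv^{p'}]=\Big(\operatorname{ave}\prod_{a=1}^p\mathcal K_j(x,X_{i_a})\Big)\Big(\operatorname{ave}\prod_{a=1}^{p'}\mathcal K_j(x,Y_{i_a})\Big),$$
where each average is over tuples of distinct indices. Let $\mathsf T_a\phi$ be the Taylor polynomial of degree $r$ of $\phi$ at $a$, and set
$$\widehat J_r=\int_D\mathcal U_x\big[\mathsf T_{(f_n(x),g_m(x))}\phi\big]\,dx. \tag{1.2}$$
For $r=1$ this is the plug-in estimator $J(f_n,g_m)$. In problem (A), we replace $g_m$ by $g$ and expand only in the first variable.

Throughout, $|\cdot|$ is the Euclidean norm and logarithms are natural. Constants $c,C$ may depend on $\mathcal F$, $\phi$, the basis and fixed exponents, but not on the sample sizes or the sizes of the summaries.

## 2. Results

### 2.1. Main results

We begin with the general tool. It holds on any sample space.

**Theorem 1.** *Let $X_1,\dots,X_n$ be i.i.d., and let $z$ be an $\mathbb R^K$-valued function with $\mathbb Ez(X_1)=0$ and $|z|\le H$. For a summary of size $B$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of*
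$$\mathcal I=\mathbb E[\ell\ell^\top],\qquad \ell=\mathbb E\Big[\sum_{i=1}^nz(X_i)\,\Big|\,S_n\Big].$$
*For every integer $q\ge2$,*
$$\sum_{i>R}\lambda_i\le360^2q^4BH^2\log^2(en),\qquad\text{where }R=2\Big\lceil\frac{4B\log(qn)}{\log^2q}\Big\rceil .$$

If $z$ is the score of a parametric model, $\mathcal I$ is the Fisher information of $S_n$. Since one observation has information of trace at most $H^2$, the case $q=2$ compares a summary to $O(B\log n)$ linear statistics together with $O(B\log^2n)$ raw observations. Taking $q$ to be a small power of $n$ reduces the number of exceptional directions to $O(B/\log n)$. This is what gives exact rates.

**I – Statements of the main results.**

The first result concerns the risk in problem (B).

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $t>d/4$, and fix $\beta>0$. For all sufficiently large $n,m$, and all $B\ge n^\beta$ and $B'\ge m^\beta$,*
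$$\inf\ \sup_{f,g\in\mathcal F}\mathbb E|\widehat J-J(f,g)|\ \asymp\ \frac1{\sqrt n}+\frac1{\sqrt m}+\Big(\frac{\log n}{B}\Big)^{2t/d}+\Big(\frac{\log m}{B'}\Big)^{2t/d}.$$
*The infimum is over all summaries of sizes $B,B'$ and all estimators based on them. A rounded version of (1.2) attains the rate. If $t>d/2$, one may take $r=1$.*

The second concerns asymptotic normality. Its converse applies at fixed densities and does not assume uniform convergence.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $t>d/4$.*

*(a) In problem (A), suppose $B_n/(n^{d/(4t)}\log n)\to\infty$. There are estimators based on summaries of size $B_n$ such that*
$$\sqrt n\,(\widehat J-J(f,g))\rightsquigarrow\mathcal N(0,\sigma_1^2)\qquad\text{for every }f\in\mathcal F.$$

*(b) In problem (A), suppose $\liminf B_n/(n^{d/(4t)}\log n)<\infty$. Fix $g\in\mathcal F$ and any estimators based on summaries of size $B_n$. The set of $f\in\mathcal F$ at which $\sqrt n(\widehat J-J(f,g))$ converges to a centred normal law, of any variance, is meagre in $\mathcal F$. In particular, its complement is dense.*

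*(c) In problem (B), let $N=\min(n,m)\to\infty$, and suppose $\min(B/\log n,\,B'/\log m)/N^{d/(4t)}\to\infty$. There are estimators such that, whenever $\sigma_1\sigma_2>0$,*
$$\Big(\frac{nm}{m\sigma_1^2+n\sigma_2^2}\Big)^{1/2}(\widehat J-J(f,g))\rightsquigarrow\mathcal N(0,1).$$

**II – Extension to rough densities.**

When $t\le d/4$, the raw observations in the interpretation of Theorem 1 determine the exponent.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $t\le d/4$ and $n\ge2$. In problem (A), every estimator based on a summary of size $B$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E|\widehat J-J(f,g)|\ge c\,(B\log^2n)^{-4t/(4t+d)}.$$
*For $J=\int(f-1)^2$ and $C\log n\le B\le n\log n$, some such estimator has risk at most $C(B/\log n)^{-4t/(4t+d)}$.*

In this range we claim sharpness only for that quadratic functional, and only up to logarithms.

## 3. Particular cases

**A – Rényi and Tsallis families.** For $\phi(u,v)=u^\alpha v^{1-\alpha}$,
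$$\partial_1^2\phi=\alpha(\alpha-1)u^{\alpha-2}v^{1-\alpha},\qquad\partial_2^2\phi=\alpha(\alpha-1)u^\alpha v^{-\alpha-1},$$
so Assumption 2 holds. On $\mathcal F^2$, the functional $I_\alpha$ stays in a compact subinterval of $(0,\infty)$. Estimators may be truncated to a slightly larger interval, on which the logarithm is smooth and bi-Lipschitz. The delta method then gives the following.

**Corollary 1.** *Under Assumption 1 with $t>d/4$, Theorems 2 and 3 hold for the Tsallis and Rényi measures of every order $\alpha>0$, $\alpha\ne1$. The variances are those for $I_\alpha$, divided respectively by $(\alpha-1)^2$ and $(\alpha-1)^2I_\alpha^2$.*

**B – Kullback–Leibler measure.** Here $\partial_1^2\phi=1/u$ and $\partial_2^2\phi=u/v^2$.

**Corollary 2.** *Under Assumption 1 with $t>d/4$, Theorems 2 and 3 hold for the Kullback–Leibler measure, with $\sigma_1^2=\operatorname{Var}\log(f/g)(X_1)$ and $\sigma_2^2=\int f^2/g-1$.*

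**C – The resolution $n^{1/4}$.** Apply Theorem 3(b) with $B_n\asymp n^{1/4}\log n$, and Proposition 2 below with $r=1$.

**Corollary 3.** *Let Assumptions 1 and 2 hold, with $d=1$ and $t>1/4$, and consider problem (A).*

*If $t>1$, the plug-in estimator with $2^j\asymp n^{1/4}$ satisfies $\sqrt n(J(f_n,g)-J(f,g))\rightsquigarrow\mathcal N(0,\sigma_1^2)$ for every $f\in\mathcal F$.*

*If $t\le1$, any estimator that is stable in $O(n^{1/4})$ means has a centred normal limit at rate $\sqrt n$ only on a meagre subset of $\mathcal F$.*

## 4. Proofs

### A – Proof of Theorem 1

The idea is that, if $S_n$ is informative about an empirical mean, the earlier summaries $S_k$ must determine related means very accurately. The following lemma shows that this is possible only in few directions. Its proof uses the Fourier method of Halász [15] and the duality argument of inverse Littlewood–Offord theory [20].

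**Lemma 1.** *Let $Z,Z',Z_1,\dots,Z_k$ be i.i.d. in $\mathbb R^K$, and let $B\ge1$ and $\sigma>0$. Suppose that a set $\mathcal C$ of at most $e^B$ points satisfies*
$$\mathbb E\operatorname{dist}(Z_1+\dots+Z_k,\mathcal C)^2\le B\sigma^2 .$$
*For each $q\ge2$, there is a linear subspace $U$ such that*
$$\dim U\le\frac{4B}{\log q},\qquad\mathbb P\big(\operatorname{dist}(Z-Z',U)>\sigma\big)\le\frac{180qB}{k}.$$

*Proof.* By scaling, take $\sigma=1$. Put $\Sigma=\sum_iZ_i$. Jensen's inequality gives $\sum_{y\in\mathcal C}\mathbb Ee^{-|\Sigma-y|^2/2}\ge e^{-B/2}$. So one term of this sum is at least $e^{-3B/2}$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^K$, and $\chi$ the characteristic function of $Z$. Since $e^{-|x|^2/2}=\int e^{i\langle\xi,x\rangle}d\gamma(\xi)$, we obtain
$$\int|\chi|^k\,d\gamma\ge e^{-3B/2}.$$
Outside $\Omega=\{1-|\chi|^2\le6B/k\}$ we have $|\chi|^k\le e^{-3B}$. Hence
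$$\gamma(\Omega)\ge e^{-3B/2}-e^{-3B}\ge e^{-2B}.$$
Define
$$Q(y)=\frac1{\gamma(\Omega)}\int_\Omega(1-\cos\langle\xi,y\rangle)\,d\gamma(\xi).$$
Because $\mathbb E\cos\langle\xi,Z-Z'\rangle=|\chi(\xi)|^2$, we have $\mathbb EQ(Z-Z')\le6B/k$. Put $\mu=30q$ and $G=\{Q\le1/\mu\}$. Markov's inequality gives
$$\mathbb P(Z-Z'\notin G)\le180qB/k .$$

Choose a maximal sequence $y_1,\dots,y_p\in G$ in which each vector is at distance greater than one from the span of its predecessors. Let $U$ be its span. Every point of $G$ is within distance one of $U$, so it remains to bound $p$.

Under $\gamma$, given $\langle\xi,y_1\rangle,\dots,\langle\xi,y_{i-1}\rangle$, the variable $\langle\xi,y_i\rangle$ is normal with variance greater than one. Its density modulo $2\pi$ is therefore at most $(2\pi)^{-1}\sum_{l\in\mathbb Z}e^{-l^2/2}<1/2$. As $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the conditional mean of $\exp\{-\mu(1-\cos\langle\xi,y_i\rangle)\}$ is at most $2/\sqrt\mu$. Thus
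$$\Big(\frac2{\sqrt\mu}\Big)^p\ge\int\exp\Big\{-\mu\sum_{i\le p}(1-\cos\langle\xi,y_i\rangle)\Big\}d\gamma\ge\gamma(\Omega)\,e^{-\mu\sum_iQ(y_i)}\ge e^{-2B-p}.$$
The middle step is Jensen's inequality on $\Omega$. Since $30>4e^2$, it follows that $q^{p/2}\le e^{2B}$. ∎

We now prove the theorem.

*Step 1: truncating the spectrum.* We may assume $R<K$ and $\lambda_R>0$. Let $\Psi$ have the same eigenvectors as $\mathcal I$, with eigenvalues $\lambda_R/\lambda_i$ for $i\le R$ and $1$ for $i>R$. Put
$$V=\Psi\ell,\qquad\mathcal M=\Psi\mathcal I,\qquad\mathcal E=\operatorname{tr}\mathcal M=R\lambda_R+\sum_{i>R}\lambda_i .$$
Then $V$ is a centred function of $S_n$, and
$$\mathbb E|V|^2\le\mathcal E,\qquad\|\mathcal M\|_{\rm op}\le\mathcal E/R .$$
It suffices to bound $\mathcal E$.

*Step 2: using symmetry.* Since $V$ is symmetric, its Hoeffding decomposition has the form $V=\sum_{p\ge1}\sum_{|A|=p}V_p(X_A)$, and $\mathbb E|V|^2=\sum_p\binom np\mathbb E|V_p|^2$. Set $a=nV_1$. Then $a$ is centred, and
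$$\mathbb E|a(X_1)|^2\le n\mathcal E,\qquad\mathbb E[a(X_1)z(X_1)^\top]=\mathbb E[V\ell^\top]=\mathcal M. \tag{4.1}$$
For $p\ge2$ and $k\le n$ we have $\binom kp\le(k/n)^2\binom np$. Therefore
$$\mathbb E\Big|\sum_{i\le k}a(X_i)-n\,\mathbb E[V\mid X_1,\dots,X_k]\Big|^2=n^2\sum_{p\ge2}\binom kp\mathbb E|V_p|^2\le k^2\mathcal E. \tag{4.2}$$
By (S), the conditional expectation in (4.2) is a function of $S_k$. It takes at most $2^B$ values.

*Step 3: combining the scales.* Put $\sigma=\sqrt{\mathcal E/B}$. For each $k=1,q,q^2,\dots$ not exceeding $n$, apply Lemma 1 to the $a(X_i)$ with scale $k\sigma$. The sum $U$ of the resulting subspaces satisfies
$$\dim U\le\frac{4B}{\log q}\Big(1+\frac{\log n}{\log q}\Big)\le\frac R2 .$$
Let $\Delta=\operatorname{dist}(a(X)-a(X'),U)$, where $X,X'$ are independent copies of $X_1$. For $\sigma\le y\le n\sigma$, using the largest power of $q$ not exceeding $y/\sigma$ gives
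$$\mathbb P(\Delta>y)\le180q^2B\sigma/y .$$
For $y>n\sigma$, we use $\mathbb P(\Delta>y)\le2nB\sigma^2/y^2$, which follows from (4.1). Integrating these bounds,
$$\mathbb E\Delta\le\sigma+180q^2B\sigma\log n+2B\sigma\le180q^2\log(en)\sqrt{B\mathcal E}.$$

*Step 4: conclusion.* Let $\Pi$ be the projection on $U^\perp$. By Step 1, $\operatorname{tr}(\Pi\mathcal M)\ge\mathcal E-(\mathcal E/R)\dim U\ge\mathcal E/2$. By (4.1) and Jensen's inequality,
$$\mathcal E/2\le\mathbb E\langle\Pi a(X),z(X)\rangle\le H\,\mathbb E|\Pi a(X)|\le H\,\mathbb E\Delta .$$
Together with Step 3, this gives $\mathcal E\le360^2q^4BH^2\log^2(en)$. ∎

### B – A lower bound for tests

Call $f_0\in\mathcal F$ *simple* if $\kappa_1<f_0<\kappa_2$ on $D$ and only finitely many of its wavelet coefficients are non-zero. The uniform density is simple. Simple densities are dense in $\mathcal F$: approximate $f$ by $P_j((1-\varepsilon)f+\varepsilon)$ with $j$ large.

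Let $\psi=(\psi_1,\dots,\psi_K)$ list the wavelets of level $j$, and put
$$f_\theta=f_0+\langle\theta,\psi\rangle,\qquad\rho=M2^{-j(t+d/2)},\qquad\delta=K\rho^2\asymp K^{-2s}.$$
For $|\theta|_\infty\le\rho$ we have $\|f_\theta-f_0\|_\infty\le CK^{-s}$. Hence, for simple $f_0$, there is $j(f_0)$ such that $f_\theta\in\mathcal F$ and $f_{2\theta}$ is a density whenever $j\ge j(f_0)$ and $|\theta|_\infty\le\rho$.

**Proposition 1.** *There is a constant $C_0$, independent of the simple density $f_0$, with the following property. Consider a summary of size $B$, an integer $q\ge2$, and a level $j\ge j(f_0)$ with*
$$K\ge C_0\Big(1+\frac{B\log(qn)}{\log^2q}\Big). \tag{4.3}$$
*For every $b\in\mathbb R^K$ and every function $\Gamma$ with $|\Gamma|\le1$, there is $\theta\perp b$ such that $|\theta|_\infty\le\rho$, $|\theta|^2\ge\delta/8$ and*
$$\mathbb E_{f_\theta}\Gamma(S_n)\le\mathbb E_{f_0}\Gamma(S_n)+\varepsilon_n,\qquad\text{where }\varepsilon_n=\frac{C_0q^4B\log^2(en)\,\delta}{\sqrt K}.$$

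*Proof. Step 1: a subspace with little information.* Put $n'=\lceil n/8\rceil$ and $z=\psi/f_0$. Under $f_0$, the vector $z$ is centred, $|z|^2\le CK$, and its covariance has operator norm at most $1/\kappa_1$.

Apply Theorem 1 to $S_{n'}$, and denote its score and information by $\ell$ and $\mathcal I$. For large $C_0$, (4.3) gives $R\le K/4$ and $K\ge8$. All eigenvalues of index greater than $K/2$ are then at most
$$\Lambda=Cq^4B\log^2(en),$$
and we may assume $\Lambda\ge1$. Intersect the span of the corresponding eigenvectors with $b^\perp$, and call the result $W$. Its dimension is at least $K/2-1\ge3K/8$.

*Step 2: second derivatives.* The function $F(\theta)=\mathbb E_{f_\theta}\Gamma(S_n)$ is a polynomial. We claim that, for $|\theta|_\infty\le\rho$ and every orthogonal projection $\Pi$ on a subspace of $W$,
$$|\operatorname{tr}(\Pi\nabla^2F(\theta))|\le C_1\Lambda\sqrt K. \tag{4.4}$$

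Generate the sample from the mixture $f_\theta=\frac14f_0+\frac14f_0+\frac12f_{2\theta}$. Let $A_1$ and $A_2$ be the sets of indices assigned to the first two components. Differentiating $\prod_if_\theta(x_i)$ twice gives
$$\operatorname{tr}(\Pi\nabla^2F(\theta))=16\,\mathbb E\Big[\Gamma(S_n)\Big\langle\sum_{i\in A_1}\Pi z(X_i),\sum_{i\in A_2}\Pi z(X_i)\Big\rangle\Big]. \tag{4.5}$$

Condition on $A_1,A_2$, and suppose first that both have at least $n'$ elements. By symmetry, all pairs in $A_1\times A_2$ contribute equally. We may therefore replace these sets by subsets $A_1',A_2'$ of size $n'$, at the cost of a factor $|A_1||A_2|/n'^2\le16$.

By (S), $S_n$ is a function of $S_{n'}(X_{A_1'})$, $S_{n'}(X_{A_2'})$ and the remaining observations. Conditioning on these replaces the inner product by $\langle\Pi\ell,\Pi\ell'\rangle$, where $\ell'$ is an independent copy of $\ell$. Moreover,
$$\mathbb E|\langle\Pi\ell,\Pi\ell'\rangle|\le\big(\operatorname{tr}[(\Pi\mathcal I\Pi)^2]\big)^{1/2}\le\Lambda\sqrt K .$$

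By Hoeffding's inequality, the event $\min(|A_1|,|A_2|)<n'$ has probability at most $2e^{-n/32}$. Given any $A_1,A_2$, the inner product in (4.5) has $L_2$-norm at most $n\sqrt K/\kappa_1$. This event thus contributes at most $C\sqrt K$, which proves (4.4).

*Step 3: a maximum principle.* We seek a point with many saturated coordinates, as in partial colouring arguments [19]. Put $\tau=3C_1\Lambda/\sqrt K$. Let $\theta$ maximize $\tau|\theta|^2-F(\theta)$ over $W\cap[-\rho,\rho]^K$.

Suppose that fewer than $K/8$ coordinates of $\theta$ equal $\pm\rho$. The vectors of $W$ vanishing at these coordinates form a subspace of dimension at least $K/4$. Let $\Pi$ be its projection. Small moves from $\theta$ along this subspace are feasible in both directions, so the second-order condition gives
$$\operatorname{tr}(\Pi\nabla^2F(\theta))\ge2\tau\cdot K/4>C_1\Lambda\sqrt K .$$
This contradicts (4.4). Hence $|\theta|^2\ge K\rho^2/8=\delta/8$. Comparison with the origin gives $F(\theta)\le F(0)+\tau|\theta|^2\le F(0)+\tau\delta$. ∎

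We record the consequence for $J$. Changing signs if necessary, assume $\partial_1^2\phi>0$ on $[\kappa_1,\kappa_2]^2$. Take $b=\int\partial_1\phi(f_0,g)\,\psi$. For the point $\theta$ of Proposition 1, the linear term in Taylor's formula vanishes and $\|f_\theta-f_0\|_2^2=|\theta|^2\in[\delta/8,\delta]$. Therefore
$$c_2\delta\le J(f_\theta,g)-J(f_0,g)\le C_2\delta, \tag{4.6}$$
with positive constants independent of $f_0$.

Given an estimator in problem (A), take
$$\Gamma(S_n)=\mathbb P\big(\widehat J>J(f_0,g)+c_2\delta/2\ \big|\ S_n\big).$$
This function does not depend on $f$. By Proposition 1 and (4.6), the probabilities of an error of at least $c_2\delta/2$ under $f_0$ and under $f_\theta$ sum to at least $1-\varepsilon_n$. Thus
$$\sup_{f\in\mathcal F}\mathbb E|\widehat J-J(f,g)|\ge c_2\delta(1-\varepsilon_n)/4. \tag{4.7}$$

### C – The wavelet estimator

Put
$$L_{n,m}=\frac1n\sum_i\big(h_1(X_i)-\mathbb Eh_1(X_1)\big)+\frac1m\sum_i\big(h_2(Y_i)-\mathbb Eh_2(Y_1)\big).$$

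**Proposition 2.** *Let $N=\min(n,m)\ge\max(K,r,2)$. Uniformly on $\mathcal F^2$,*
$$\|\widehat J_r-J(f,g)-L_{n,m}\|_{L_2}\le C\Big(K^{-2s}+\frac{K^{-s}}{\sqrt N}+\frac{\sqrt K}{N}+\Big(\frac KN\Big)^{(r+1)/2}\Big). \tag{4.8}$$
*Up to an error $1/N$, the estimator is a function of summaries of sizes $CK\log n$ and $CK\log m$. The same holds in problem (A), with $N=n$ and the second sample omitted.*

*Proof.* Write $\bar f=P_jf$ and $\bar g=P_jg$. Fix $x$, and put $Z_i=\mathcal K_j(x,X_i)-\bar f(x)$. By (1.1), $|Z_i|\le CK$ and $\mathbb E|Z_i|\le C$. Rosenthal's inequality gives, in every fixed $L_p$-norm,
$$n^{-1}\sum_iZ_i=O(\sqrt{K/n}),\qquad n^{-2}\sum_iZ_i^2\le\frac{CK}{n^2}\sum_i|Z_i|=O(K/n).$$
Since $|\sum Z_i^l|\le(\sum Z_i^2)^{l/2}$ for $l\ge2$, we have $n^{-l}\sum Z_i^l=O((K/n)^{l/2})$ for every $l\ge1$.

By the binomial formula, $\mathcal U_x[(u-\bar f(x))^p]$ is the average of $Z_{i_1}\cdots Z_{i_p}$ over distinct indices. Newton's identities express this average through the preceding power sums, as a polynomial with bounded coefficients in which every monomial has total weight $p$. The second sample is treated in the same way. Hence
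$$U_{p,p'}(x):=\mathcal U_x\big[(u-\bar f(x))^p(v-\bar g(x))^{p'}\big]=O\big((K/N)^{(p+p')/2}\big) \tag{4.9}$$
in every fixed moment norm, uniformly in $x$.

When $\mathsf T_a\phi-\mathsf T_{a'}\phi$ is expanded around $a'$, its coefficients of degree $l$ are $O(|a-a'|^{r+1-l})$. Take $a=(f_n(x),g_m(x))$ and $a'=(\bar f(x),\bar g(x))$. Hölder's inequality and (4.9) give
$$\widehat J_r=\sum_{p+p'\le r}\int\frac{\partial_1^p\partial_2^{p'}\phi(\bar f,\bar g)}{p!\,p'!}\,U_{p,p'}\,dx+O_{L_2}\big((K/N)^{(r+1)/2}\big).$$
We examine the terms according to their degree $l=p+p'$.

*Degree zero.* This term is $J(\bar f,\bar g)$. By orthogonality and (1.1),
$$\int h_1(\bar f-f)=\int(h_1-P_jh_1)(\bar f-f)=O(K^{-2s}),$$
and likewise for $h_2$. Taylor's formula gives $J(\bar f,\bar g)-J(f,g)=O(K^{-2s})$.

*Degree one.* The term for the first sample is the centred empirical mean of $P_j[\partial_1\phi(\bar f,\bar g)]$. This function is uniformly within $CK^{-s}$ of $h_1$. The two terms of degree one therefore sum to $L_{n,m}+O_{L_2}(K^{-s}N^{-1/2})$.

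*Degree $l\ge2$.* Each term is a completely degenerate U-statistic. Its kernel is the Hoeffding projection of $\int c(x)\prod_{i\le l}\mathcal K_j(x,y_i)\,dx$, where $c$ is bounded. By (1.1), the latter function has supremum at most $CK^{l-1}$ and $L_1$-norm at most $C$. The second moment of the term is thus at most $CK^{l-1}N^{-l}\le CK/N^2$. This proves (4.8).

Finally, by Newton's identities, $\widehat J_r$ depends on the first sample only through the functions $n^{-1}\sum_i\mathcal K_j(\cdot,X_i)^l$, $l\le r$. These are determined by the empirical means of products of at most $r$ scaling functions of level $j$. Only $O(K)$ such products are non-zero. Their suprema, and the Lipschitz constant of (1.2) in their means, are bounded by a fixed power of $N$. Rounding as in Section 1.2, for both samples, gives the asserted summaries. In problem (A) the proof is the same, with $\bar g=g$ and $p'=0$. ∎

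### D – Proof of Theorem 2

*Upper bound.* Fix $\nu\in(1/(4s),1)$ and $r$ with $(1-\nu)(r+1)>1$. If $s>1/2$, we can take $\nu<1/2$ and $r=1$. Choose the largest level with
$$K\le\min\big(cB/\log n,\ cB'/\log m,\ N^\nu\big). \tag{4.10}$$
The last two terms of (4.8) are $o(N^{-1/2})$, and so is $N^{-2s\nu}$. Since $\|L_{n,m}\|_{L_2}\le CN^{-1/2}$, the upper bound follows.

*Lower bound.* Fix $g=f_0\equiv1$, and regard the second summary as the auxiliary variable of problem (A). Choose $\eta>0$ with $4\eta<\beta(2s-1/2)$, and put $q=\lceil n^\eta\rceil$. Take the least level with $K\ge C_3B/\log n$. If $C_3$ is large, (4.3) holds for large $n$. Moreover,
$$\varepsilon_n\le Cn^{4\eta}(\log n)^3(B/\log n)^{-(2s-1/2)}\longrightarrow0, \tag{4.11}$$
uniformly over $B\ge n^\beta$. By (4.7), the risk is at least $c(\log n/B)^{2s}$.

For the parametric term, fix one wavelet $w$. The map $x\mapsto J(1+xw,1)$ has a non-zero second derivative near zero. Its first derivative is therefore non-zero at some arbitrarily small $x_0$. The samples corresponding to $x_0$ and $x_0+c/\sqrt n$ are at total variation distance at most $1/2$ for small $c$, while the values of $J$ differ by at least $c'/\sqrt n$. Le Cam's two-point bound gives the term $n^{-1/2}$.

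Exchanging the samples gives the other two terms. ∎

### E – Proof of Theorem 3

For (a) and (c), choose $K$ by (4.10), omitting $B'$ in (a). Then $K/N^{1/(4s)}\to\infty$, so the right side of (4.8) is $o(N^{-1/2})$. The central limit theorem for $L_{n,m}$ gives both statements.

We turn to (b). There are a constant $A$ and an infinite set $\mathbb M$ of integers on which $B_n\le An^{1/(4s)}\log n$. A summary of one size is also a summary of every larger size, so we may assume equality on $\mathbb M$.

Choose $q$ and $K$ as in the lower bound of Part D, with $\beta=1/(4s)$. Then $\varepsilon_n\to0$ and $\sqrt n\,\delta\asymp(C_3A)^{-2s}$. Take $C_3$ large. By (4.6), there is $b_0>0$, independent of the simple density $f_0$, such that for large $n\in\mathbb M$ the points supplied by Proposition 1 satisfy
$$b_0\le\Delta_n:=\sqrt n\,\big(J(f_\theta,g)-J(f_0,g)\big)\le\pi/2. \tag{4.12}$$

Put
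$$\zeta_n(f)=\mathbb E_f\exp\{i\sqrt n(\widehat J-J(f,g))\}.$$
For each $n$, this is continuous on $\mathcal F$. For integers $p,l\ge1$, let $e_p=\sin(b_0)/(3p)$, and define the closed set
$$E_{p,l}=\big\{f\in\mathcal F:\ \operatorname{dist}(\zeta_n(f),[1/p,1])\le e_p\text{ for all }n\ge l\big\}.$$
If there is a centred normal limit at $f$, then $\zeta_n(f)$ converges to a point of $(0,1]$, and $f$ belongs to some $E_{p,l}$. It suffices to show that these sets have empty interior.

Suppose that $E_{p,l}$ has an interior point. By density, we can take it to be a simple density $f_0$. For large $n\in\mathbb M$, apply Proposition 1 to
$$\Gamma(S_n)=\mathbb E\big[\sin\{\sqrt n(\widehat J-J(f_0,g))\}\ \big|\ S_n\big].$$
Since $\|f_\theta-f_0\|_\infty\to0$, eventually $f_\theta\in E_{p,l}$. By (4.12),
$$\mathbb E_{f_0}\Gamma=\operatorname{Im}\zeta_n(f_0)\le e_p,\qquad\mathbb E_{f_\theta}\Gamma=\operatorname{Im}\big(e^{i\Delta_n}\zeta_n(f_\theta)\big)\ge\frac{\sin b_0}p-e_p=2e_p .$$
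Proposition 1 now gives $e_p\le\varepsilon_n$, which contradicts $\varepsilon_n\to0$. The union of the $E_{p,l}$ is therefore meagre, and its complement is dense by Baire's theorem. ∎

### F – Proof of Theorem 4

*Lower bound.* Take $f_0\equiv1$, $q=2$, and the least level with
$$K\ge C_4\big(B\log^2(en)\big)^{2/(4s+1)}.$$
The exponent is at least one. For large $C_4$, we therefore have $j\ge j(f_0)$, condition (4.3), and $\varepsilon_n\le1/2$. The bound follows from (4.7).

*Upper bound.* Divide $D$ into cubes of side $n^{-a}$, with $a$ a large integer, and divide each cube into $n^3$ equal numbered slabs. Record an observation as the pair (slab number, cube). Keep the $k=\lfloor cB/\log n\rfloor$ lexicographically smallest pairs, with multiplicity. For small $c$, this is a summary of size $B$.

Replacing $f$ by its averages on the cubes changes the law of the sample by at most $C/n$ in total variation, if $a$ is large. After this replacement, the slab numbers are uniform and independent of the cubes. They are distinct with probability at least $1-1/n$. On that event, the retained cubes are distributed as the cubes containing $k$ independent draws $X_1',\dots,X_k'$ from $f$.

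The classical estimator
$$\frac1{k(k-1)}\sum_{i\ne l}\mathcal K_j(X_i',X_l')-1$$
has bias $-\|f-P_jf\|_2^2=O(K^{-2s})$. By (1.1) and the Hoeffding decomposition, its variance is $O(1/k+K/k^2)$. With $K\asymp k^{2/(4s+1)}$, its risk is $O(k^{-4s/(4s+1)})$. Evaluating it at the centres of the cubes changes it by $O(1/n)$ for large $a$. After truncation to $[0,\kappa_2]$, the exceptional events also contribute $O(1/n)$. ∎

## 5. Annexe

We show that two restrictions in our model cannot be removed.

**Finite precision.** Let $(D_c)_{c\ge1}$ be a finite partition of $D$. The exact empirical mean of the single function $\sum_c(n+1)^{-c}1_{D_c}$ determines the whole histogram. A lower bound in terms of the number of means must therefore limit their precision or the sensitivity of the estimator.

**A non-random summary.** Take $d=1$, $3/4<t\le1$ and $J=\int(f-1)^2$. The plug-in estimator at resolution $n^{2/5}$ is asymptotically normal by Proposition 2. No cutoff of $\phi$ is needed here, since its second derivatives are bounded.

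Let $y$ be the vector of empirical wavelet coefficients between resolutions $n^{1/4}$ and $n^{2/5}$. It contributes $|y|^2$ to this estimator, and
$$\mathbb E|y|^2=O(n^{-t/2}+n^{-3/5})=O(n^{-t/2}).$$
Following [1], draw $k\asymp n^{1/4}$ independent vectors $\epsilon_l$ of random signs before reading the data. Replace $|y|^2$ by $k^{-1}\sum_l\langle\epsilon_l,y\rangle^2$. Given the data, this has mean $|y|^2$ and variance at most $2|y|^4/k$. The added error is $O_{\mathbb P}(n^{-t/2-1/8})=o_{\mathbb P}(n^{-1/2})$.

The resulting estimator uses $O(n^{1/4})$ empirical means of randomly chosen functions and is asymptotically normal at every $f\in\mathcal F$. By Corollary 3, every fixed choice of the signs loses this property outside a meagre set. The lower bounds of Theorems 2 and 3 thus cannot be obtained by an argument that also applies to randomized summaries.

## References

1. N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58 (1999).
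2. A. Andoni, T. Malkin, N. S. Nosatzki. Two party distribution testing: communication and security. arXiv:1811.04065.
3. A. D. Ba, G. S. Lo, D. Ba. Divergence measures estimation and its asymptotic normality theory using wavelets empirical processes. arXiv:1704.04536.
4. L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21 (2020).
5. T. B. Berrett, R. J. Samworth. Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51 (2023).
6. P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50 (1988).
7. L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.* 23 (1995).
8. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. *FOCS* (2020).
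9. A. Cohen, I. Daubechies, P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1 (1993).
10. I. Diakonikolas, T. Gouleakis, D. M. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT* (2019).
11. J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms* 6 (2010).
12. D. A. Freedman. Invariants under mixing which generalize de Finetti's theorem. *Ann. Math. Statist.* 33 (1962).
13. E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016.
14. U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.
15. G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8 (1977).
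16. A. Krishnamurthy, K. Kandasamy, B. Póczos, L. Wasserman. Nonparametric estimation of Rényi divergence and friends. arXiv:1402.2966.
17. B. Laurent. Efficient estimation of integral functionals of a density. *Ann. Statist.* 24 (1996).
18. Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC* (2014).
19. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44 (2015).
20. H. Nguyen, V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.* 226 (2011).
21. T. Runst, W. Sickel. *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* De Gruyter, 1996.
22. C. S. Withers. Bias reduction by Taylor series. *Comm. Statist. Theory Methods* 16 (1987).
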